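# Streaming Histograms with Bounded Deletions: Memory Versus Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-error histogram replaces a sequence of numbers by $B$ constant pieces. It is easy to approximate in one pass when nothing is deleted. When up to $z$ items may be deleted, the forking framework of [SBD] gives ratio $1+\varepsilon$ with $(B/\varepsilon)^{O(z)}$ memory. We ask how the memory cost of deletions depends on the approximation ratio $\alpha$.

We consider integer sequences, fixed $\alpha$, and $B,z$ larger than a constant depending on $\alpha$. Query time is unrestricted. Up to polylogarithmic factors, the optimal memory is $z(B+z)$ for $1<\alpha<3/2$, it is $Bz$ for $3/2<\alpha<2$, and it is $B+z$ for $2<\alpha<3$. These algorithms are deterministic, and the lower bounds allow randomization. Deciding exactly whether a given error is achievable takes $\Omega\big(\binom{B+z-1}{z}\big)$ bits, so the exponential overhead of forking cannot be removed in general.

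Above ratio 3, it matters how the deletions are presented. As stream updates, they still cost $B+z$. As a query after the stream, they can be handled with memory sublinear in $z$, using randomization, when $B$ is constant. If moreover $B$ is large enough, $\alpha$ is not an integer, and $z$ is proportional to the stream length, the optimal memory is $z^{2/\lfloor\alpha\rfloor}$ up to polylogarithmic factors.

## 1 Introduction

**Histograms in streams.** A sequence $x$ of at most $n$ integers from $\{0,\dots,U\}$ arrives in order. A *$B$-partition* splits its positions into at most $B$ intervals, called *buckets*. The *width* of a set of numbers is its maximum minus its minimum. The *cost* of a partition is the largest width of the values in a bucket, which is twice the maximum error of the best histogram on those buckets. Small-memory one-pass algorithms were given by Buragohain, Shrivastava and Suri [BSS07] and by Guha [Guh09]. Guha's algorithm achieves ratio $1+\varepsilon$ with $O(\frac B\varepsilon\log\frac1\varepsilon)$ words.

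**Bounded deletions.** Streams with few deletions have been studied for frequency problems [JW18] and for matching [KKD25]. The work *Streaming Geometric Problems with Bounded Deletions* [SBD] introduced the forking framework. It protects a suitable algorithm that stores $s$ items against $z$ deletions by running $O(s^z)$ copies of it. For histograms this gives ratio $1+\varepsilon$ with $O((\frac B\varepsilon\log\frac1\varepsilon)^{z+1})$ words, which to our knowledge is the best previous bound. Histograms are the only application in [SBD] whose objective depends on the order of the stream. We ask how much memory the deletions really require, and how much can be saved by accepting a worse ratio.

**Two ways to present deletions.** A deletion names a position and its value. Let $D$ be the set of deleted positions, with $|D|\le z$, and call the other items *survivors*. Let $\mathrm{OPT}=\mathrm{OPT}(x\setminus D)$ be the least cost of a $B$-partition when only survivors count. An $\alpha$-approximation is a number $\mathrm{OUT}$ with $\mathrm{OPT}\le \mathrm{OUT}\le\alpha\cdot\mathrm{OPT}$.

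In the *post-stream* model, used in [SBD], the deletions are given as a query after the pass. In the *interleaved* model, they are stream updates that are read once. As observed in [SBD], a post-stream algorithm becomes an interleaved one with $O(z)$ additional words. Conversely, post-stream lower bounds apply to interleaved algorithms. We use the post-stream model unless stated otherwise.

Memory is the size of the state kept during the pass, and a word has $\Theta(\log nU)$ bits. We do not restrict the computation performed at query time. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $nU$.

**Unlearning.** The post-stream model is a streaming version of the central-memory model of machine unlearning. There, Ghazi et al. [GKK+23] proved a linear lower bound for one-dimensional thresholds, and our basic gadget in Section 4.2 is of the same kind. Cherapanamjeri et al. [CGR+25] proved upper and lower bounds exponential in the number of deletions for linear separability. Those results concern exact problems and do not require a one-pass summary.

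### 1.1 Our Results

Table 1 summarizes the bounds.

| Ratio $\alpha$ | Model | Memory | Theorems |
|---|---|---|---|
| exact | both | $\Omega\big(\binom{B+z-1}{z}\big)$ bits | 4.1 |
| $1<\alpha<3/2$ | both | $\tilde\Theta(z(B+z))$ | 2.3, 4.2 |
| $3/2<\alpha<2$ | both | $\tilde\Theta(Bz)$ | 2.4, 4.2 |
| $2<\alpha<3$ | both | $\tilde\Theta(B+z)$ | 2.3, 4.3, 4.4 |
| $\alpha\ge3$ | interleaved | $\tilde\Theta(B+z)$ | 2.3, 4.3 |
| $\alpha>3$ | post-stream, constant $B$ | $\tilde O(z^{1-\delta})$ for some $\delta>0$, randomized | 3.1 |
| $\alpha>3$, non-integer | post-stream, constant $B$, $z=\Theta(n)$ | $\tilde\Theta(z^{2/\lfloor\alpha\rfloor})$ | 3.1, 4.4 |

*Table 1: Memory for fixed $\alpha$. The lower bounds assume that $B,z,U$ exceed a constant depending on $\alpha$. Rows 2–5 use streams of length $O(z(B+z))$. Row 1 uses $n=O\big(\binom{B+z}{z+1}\big)$ and $U=O(Bn)$.*

**Ratios below three.** Ratio $1+\varepsilon$ needs only $O(z(B+z)/\varepsilon)$ words, which replaces the exponential bound of [SBD] by a quadratic one. The term $z^2$ is necessary already for six buckets. It disappears above ratio $3/2$, and the product $Bz$ becomes a sum above ratio 2.

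**The limits of forking.** Deciding whether $\mathrm{OPT}\le W$, for a given $W$, takes $O(1)$ words without deletions. For constant $z$, forking solves this problem with $O(B^{z+1})$ words. We show that every algorithm needs $\Omega(B^z)$ bits.

**Ratios above three.** For large constant $B$, the two models separate at ratio 3. For streams of any length, the optimal post-stream exponent of $z$ is at least $2/\lfloor\alpha\rfloor$. For non-integer $\alpha>5$ it is at most $2/(\lfloor\alpha\rfloor-4)$. The separation requires few buckets: if $B=\omega(\log z)$, every constant ratio needs $z^{1-o(1)}$ bits.

We do not determine the memory at the threshold ratios themselves, or the exact exponent above 3 when $n$ is much larger than $z$.

**Techniques.** We summarize stretches of the stream by counts and sums of positions, from which deleted items can be subtracted. Such sums can certify the order of the survivors without storing them. For example, a set of survivors is a prefix exactly when its position sum is the smallest possible for its size. For ratios above 3 we compare values with several thresholds. Each bucket obstructs at most one threshold, so some threshold is cheap to check near any given bucket. The corresponding lower bound raises one hidden item a unit at a time, and hides each step behind a different group of buckets. This last argument follows the idea of the gap-$\ell_\infty$ lower bounds [SS02, BJKS04].

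## 2 Algorithms for Small Ratios

Throughout, $z\ge1$, $U\ge 2$ and $0<\varepsilon\le1$.

### 2.1 Summaries and Queries

**Answering a query.** Let $Y$ be the set of streams that have the same length and summary as $x$ and agree with $x$ on $D$. The algorithm can enumerate $Y$. The *envelope width* of an interval $J$ is the width of
$$\{y_i : y\in Y,\ i\in J\setminus D\}.$$
The algorithm returns a $B$-partition that minimizes the largest envelope width, and returns this width as $\mathrm{OUT}$. Since $x\in Y$, we have $\mathrm{OUT}\ge\mathrm{OPT}$, and the midpoints of the envelopes form a histogram of error at most $\mathrm{OUT}/2$. To prove a ratio, it therefore suffices to exhibit one partition with small envelope widths. That partition may depend on $x$.

**Lemma 2.1 (Normal form).** *Suppose $\mathrm{OPT}\le R$, and the positions are divided into intervals, called segments, on each of which $x$ has width at most $R$. Then there is a $B$-partition of cost at most $R$ with at most one bucket boundary inside each segment. A segment with a boundary inside it has survivors on both sides of that boundary.*

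*Proof.* Start from an optimal partition. If a segment has two or more boundaries inside it, replace them by boundaries at its two ends. The segment becomes a bucket, and the other buckets only shrink. If a segment has one boundary and no survivor on one side of it, move the boundary to that end of the segment. □

**Thresholded summaries.** A *thresholded summary with factor $a$* takes an integer parameter $q\ge1$. Whenever $\mathrm{OPT}\le q$, it must respect its memory bound, and some $B$-partition must have all envelope widths at most $aq$.

**Lemma 2.2 (Rounding).** *For constant $a$, a thresholded summary with factor $a$ yields ratio $a+O(\varepsilon)$. The algorithm runs $O(\varepsilon^{-1}\log U)$ copies of it, each with $q\le\lceil1/\varepsilon\rceil$ and values $O(U)$.*

*Proof.* For each guess $G=\lfloor(1+\varepsilon)^i\rfloor\le2U$, let $w=\lfloor\varepsilon G\rfloor+1$. Run a copy on the values $\lfloor x_i/w\rfloor$ with $q=\lceil G/w\rceil$. Discard any copy that exceeds its memory bound.

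If $\mathrm{OPT}\ge1$, some guess satisfies $\mathrm{OPT}\le G\le(1+\varepsilon)\mathrm{OPT}$, and its rounded optimum is at most $q$. In the original values, the envelope widths are then at most $awq+w-1\le(a+(a+1)\varepsilon)G$.

To cover $\mathrm{OPT}=0$, run one more copy on the values $(\lfloor a\rfloor+1)x_i$ with $q=1$. For these values, an envelope width of at most $a$ must be zero. □

### 2.2 Ratios 1 + ε and 2 + ε

**Theorem 2.3.** *There are deterministic one-pass algorithms with ratio $1+\varepsilon$ using $O(z(B+z)/\varepsilon)$ words, and with ratio $2+\varepsilon$ using $O((B+z)/\varepsilon)$ words.*

**Algorithm.** Let $M=B+2z$. We maintain segments by the Min-Merge rule of [BSS07]. Each arriving item starts a new segment. Whenever there are $2M$ segments, we merge the adjacent pair whose union has the least width. Each segment stores its endpoints, minimum and maximum. Let $\rho$ be the largest width of a segment so far.

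Let $w$ be the largest power of two with $w-1\le\varepsilon\rho$. The *class* of a value $v$ is $\lfloor v/w\rfloor$. For each segment and each class occurring in it, we keep a record:

- For ratio $1+\varepsilon$, it holds the first $z+1$ and the last $z+1$ positions of that class in the segment.
- For ratio $2+\varepsilon$, it holds the number of such positions.

Records can be combined when segments merge, and also when $w$ doubles and classes merge.

**Memory.** Since $2w>\varepsilon\rho$, a segment meets at most $2/\varepsilon+2$ classes. There are therefore $O((B+z)/\varepsilon)$ records.

**Proof of Theorem 2.3.** We first show that $\rho\le\mathrm{OPT}$. Take an optimal partition and make every deleted position a separate interval. This gives at most $M$ intervals, on each of which $x$ has width at most $\mathrm{OPT}$. At any merge there are $M$ disjoint pairs of adjacent segments, and one of these pairs lies inside a single interval. So the merged width is at most $\mathrm{OPT}$.

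Now fix the partition given by Lemma 2.1 for $R=\mathrm{OPT}$.

*Ratio $1+\varepsilon$.* The records and $D$ determine the first and last survivor of each class in each segment. They therefore determine which classes survive in every prefix and suffix of a segment. A bucket meets each segment in a prefix or a suffix. Hence all streams in $Y$ have the same surviving classes in each bucket. The envelope widths are at most $R+2(w-1)\le(1+2\varepsilon)R$.

*Ratio $2+\varepsilon$.* Move every boundary inside a segment to the right end of that segment. A bucket gains items from at most one segment, and it already shared a survivor with that segment. So the cost is at most $2R$. Buckets are now unions of segments, and the counts and $D$ determine the surviving classes of each segment. The envelope widths are at most $(2+2\varepsilon)R$.

Rescaling $\varepsilon$ completes the proof. □

### 2.3 Ratio 3/2 + ε

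**Theorem 2.4.** *There is a deterministic one-pass algorithm with ratio $3/2+\varepsilon$ using $O(Bz\,\varepsilon^{-3}\log U)$ words.*

By Lemma 2.2, it suffices to give a thresholded summary with factor $3/2$ and $O(Bzq^2)$ words.

**Algorithm.** Call an interval of positions *tame* if all but $z$ of its items have values in some interval $K$ of length $q$. Cut the stream greedily into maximal tame *blocks*.

An item is *free* if its block has at least $z+1$ earlier and at least $z+1$ later items of the same value. Otherwise it is *pinned*. A *gap* is a maximal run of free items.

We store the block boundaries and all pinned items with their positions. For each gap and each value in it, we store the number of occurrences and the sum of their positions. These data suffice to test tameness. As a block grows, free items stay free, and a pinned item that becomes free is merged with the adjacent gaps.

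**Memory.** If $\mathrm{OPT}\le q$, every optimal bucket is tame. Subintervals of tame intervals are tame, so there are at most $B$ blocks. A free value occurs more than $z$ times, so it lies in its block's interval $K$. A block thus has $O(zq)$ pinned items and $O(zq)$ gaps, with at most $q+1$ values per gap.

**Proof of Theorem 2.4.** Apply Lemma 2.1 with $R=q$, taking the gaps and the pinned items as segments. For each bucket $J$, fix an interval $I_J$ of length exactly $q$ containing its surviving values.

Consider a gap divided between buckets $J$ and $J'$. Let $A$ and $A'$ be the surviving values on its two sides. Both sets are nonempty.

*Case 1: the convex hulls of $A$ and $A'$ are disjoint.* Say $\max A<\min A'$; the other case is symmetric. In $x$, the survivors of the gap with value at most $\max A$ form a prefix of its survivors. In any $y\in Y$, such survivors have the same number and the same position sum as in $x$. A prefix uniquely minimizes this sum, so they occupy the same positions. The counts then show that the two sides have value sets $A$ and $A'$ in $y$ as well. We keep this boundary.

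*Case 2: the hulls intersect.* The hull $H$ of $A\cup A'$ has length at most $q$ and lies in $I_J\cup I_{J'}$. The sets $H\setminus I_J$ and $H\setminus I_{J'}$ are disjoint, so one of them has length at most $q/2$. We give the entire gap to the corresponding bucket, and call that set its *overhang*.

After these moves, all streams in $Y$ have the same set of surviving values in each bucket. It remains to bound the widths. A bucket that receives at most one gap has width at most $3q/2$. Suppose $J$ receives a gap $\sigma$ on its left and a gap $\sigma'$ on its right.

If the gaps lie in the same block, their values lie in one interval $K$ of length $q$. This interval extends beyond $I_J$ on at most one side. The two overhangs are then on the same side of $I_J$, and the width is at most $3q/2$.

Otherwise, take any value in $\sigma$. Its last $z+1$ occurrences in the block of $\sigma$ are pinned, so they lie between $\sigma$ and $\sigma'$. One of them survives, which puts the value in $I_J$. Thus $\sigma$ has no overhang, and the width is again at most $3q/2$. □

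## 3 Memory Sublinear in the Number of Deletions

**Theorem 3.1.** *Fix $\varepsilon$, $B$ and an integer $j\ge3$. In the post-stream model there are one-pass algorithms with the following guarantees.*

*(a) Ratio $j+\varepsilon$, deterministically and for any number of deletions, using $\tilde O(n^{2/j})$ words.*

*(b) For $j\ge5$, ratio $j+\varepsilon$, deterministically, using $\tilde O(z^{2/(j-4)})$ words.*

*(c) Ratio $3+\varepsilon$, with probability at least $0.9$ for each fixed query, using $\tilde O(z^{1-\delta})$ words, where $\delta=3^{-B-1}$.*

*In (a) and (b), the exponent of the hidden polylogarithm depends on $B$.*

### 3.1 Shifts and Combs

We construct thresholded summaries with factor $j$ and apply Lemma 2.2, so $q$ is a constant. For the analysis, assume $\mathrm{OPT}\le q$ and fix an optimal partition.

**Notation.** Let $Q=(j+1)q$. For a *shift* $r\in\{0,\dots,Q-1\}$, put
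$$\varphi_r(v)=\lfloor(v+r)/Q\rfloor .$$
A *comb* is the set of $j+1$ shifts in one residue class modulo $q$. The functions of a comb take turns to step, and one of them steps every $q$ integers. This gives two properties.

- **(C1)** On a set of width at most $kq$, at most $k$ functions of a comb are non-constant.
- **(C2)** If $b>a+jq$, then there is a comb in which every shift $r$ has $\varphi_r(a)\ne\varphi_r(b)$. It is the comb that steps between $a$ and $a+1$.

A bucket is *$r$-open* if $\varphi_r$ is non-constant on its surviving values. By (C1), each bucket is open for at most one shift of each comb.

**Lemma 3.2.** *Suppose that for every bucket $J$, all $u,v\in J\setminus D$, and every comb, there is a shift $r$ in the comb such that $J$ is not $r$-open and*
$$\varphi_r(y_u)=\varphi_r(x_u),\qquad \varphi_r(y_v)=\varphi_r(x_v)\qquad\text{for all }y\in Y.$$
*Then every bucket has envelope width at most $jq$.*

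*Proof.* Let $y,y'\in Y$. Every comb has a shift $r$ with $\varphi_r(y_u)=\varphi_r(x_u)=\varphi_r(x_v)=\varphi_r(y'_v)$. By (C2), $|y_u-y'_v|\le jq$. □

### 3.2 Any Number of Deletions

**Tests.** To *test* a set $T$ of positions is to store the sums
$$\sum_{i\in T} i^k\cdot\mathrm{bit}_t(\varphi_r(x_i))$$
for all shifts $r$, all bit indices $t$, and $0\le k<B$. This takes $\tilde O(1)$ words. The next lemma is the classical sign-change argument behind Descartes' rule.

**Lemma 3.3.** *If $T$ is tested and meets no $r$-open bucket, then $\varphi_r(y_i)=\varphi_r(x_i)$ for all $i\in T$ and $y\in Y$.*

*Proof.* Fix $t$, and let $e_i=\mathrm{bit}_t(\varphi_r(y_i))-\mathrm{bit}_t(\varphi_r(x_i))$. This vanishes on $D$. On the survivors of a bucket meeting $T$, the bit for $x$ is constant. So $e$ is nonnegative throughout that bucket or nonpositive throughout it.

Choose a polynomial $f$ of degree less than $B$ that has the corresponding sign on each such bucket, with roots only at half-integers between buckets. The stored sums give $\sum_{i\in T}f(i)e_i=0$. Every term is nonnegative and $f(i)\ne0$, so $e$ vanishes on $T$. □

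**Levels.** Number the positions from zero and write them with $L=\lceil\log_2n\rceil$ bits. Let $\mathrm{lev}(p,w)$ be the index of the most significant bit in which $p$ and $w$ differ, with $\mathrm{lev}(p,p)=-1$.

**Lemma 3.4.** *Let $J$ be a bucket and let $\ell\ge0$. Among any $k$ shifts of one comb for which $J$ is not open, there is a shift $r$ with the following property. For every $p\in J$, the set*
$$\{\mathrm{lev}(p,w): w\text{ lies in an $r$-open bucket}\}\cap[0,\ell)$$
*is covered by at most $B$ integer intervals of total size at most $(2\ell+B)/k$.*

*Proof.* For a bucket $J'\ne J$, let $e$ be the position of $J$ nearest to it. Let $\lambda(J')$ be the size of the smallest integer interval containing $\{\mathrm{lev}(e,w):w\in J'\}\cap[0,\ell)$.

On either side of $J$, the level $\mathrm{lev}(e,w)$ does not decrease as $w$ moves away. Consecutive buckets therefore share at most one level, and $\sum_{J'}\lambda(J')\le2\ell+B$. Each bucket is open for at most one of the $k$ shifts. So for some $r$, the $r$-open buckets have total $\lambda$ at most $(2\ell+B)/k$.

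For $p\in J$ and $w\in J'$, we have $\mathrm{lev}(p,w)=\max\{\mathrm{lev}(p,e),\mathrm{lev}(e,w)\}$. Hence the levels below $\ell$ that $J'$ contributes for $p$ also lie in an interval of size at most $\lambda(J')$. □

**Proof of Theorem 3.1(a).** Consider every set $\Lambda$ of bit indices that is a union of at most $B$ intervals and has size at most $(2L+B)/j$. Test every *$\Lambda$-subcube*, meaning every set of positions obtained by fixing the bits in $\Lambda$. There are at most $(L+1)^{2B}\,2^{(2L+B)/j}=\tilde O(n^{2/j})$ tests.

Fix a bucket $J$ and a comb. At least $j$ of its shifts do not open $J$. Let $r$ be the shift given by Lemma 3.4 with $\ell=L$ and $k=j$. For $p\in J$, let $\Lambda$ be the resulting cover. Every position in an $r$-open bucket differs from $p$ in some bit of $\Lambda$. So the $\Lambda$-subcube containing $p$ meets no $r$-open bucket, and Lemmas 3.3 and 3.2 apply. □

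### 3.3 Long Streams

To replace $n$ by $z$, we give up the few shifts for which a long bucket could be open.

**Algorithm.** Divide the positions into aligned *windows* of length $2^\ell\in[8z,16z)$. In each window, run the deterministic quantile summary of [GK01]. On $N$ items it uses $O(\log N)$ words and returns an item whose rank is within $N/8$ of $N/2$. Call its value the *median* of the window. In a full window, more than $z$ items are at most the median, and more than $z$ are at least the median. So if a bucket contains a full window, that window's median lies in the hull of the bucket's surviving values.

Group consecutive windows greedily into maximal *stretches* whose medians have width at most $q$. Split each stretch into up to three *regions*: its first window, its last window, and the *middle region* between them.

Test the intersection of each region with each $\Lambda$-subcube. Here $\Lambda$ ranges over unions of at most $3B$ intervals with
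$$|\Lambda|\le\frac{2\ell+B}{j-4}+2B .$$
The sums are additive, so those of the two latest windows can be kept separately until their regions are known.

**Memory.** The full windows inside one bucket have medians of width at most $q$. At most $B$ windows are partial or are cut by a bucket boundary. So there are at most $2B$ stretches, and the memory is $\tilde O(z^{2/(j-4)})$.

**Proof of Theorem 3.1(b).** Fix a bucket $J$, survivors $u,v\in J$, and a comb. Exclude a shift if it opens $J$, or if it opens a bucket that contains a whole window of a middle region containing $u$ or $v$. We claim that at most five shifts are excluded.

Let $K$ be an interval of length $q$ containing the medians of a stretch. If a bucket contains a full window of this stretch, its surviving values are within distance $q$ of $K$. If at most one middle region is involved, (C1) therefore shows that at most $3+1$ shifts are excluded.

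If $u$ and $v$ lie in different middle regions, then $J$ contains a full window of both stretches. The hull of its surviving values meets both intervals $K$. All the buckets in question then have surviving values within distance $2q$ of this hull, and (C1) gives at most five shifts. This proves the claim.

Apply Lemma 3.4 to $j-4$ of the remaining shifts, obtaining $r$. Let $p\in\{u,v\}$. Each $r$-open bucket meets at most two windows of the region of $p$. Inside the window of $p$, its levels are covered by the lemma. Every other window contributes a single level. Adding these at most $2B$ levels to $\Lambda$ gives a tested set that contains $p$ and meets no $r$-open bucket. Lemmas 3.3 and 3.2 apply. □

### 3.4 Every Ratio Above Three

Now let $j=3$, so a comb has four shifts. Put $g_t=\lceil z^{1-3^t\delta}\rceil$ for $0\le t\le B+1$. For each $t\le B$ we run the following procedure with
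$$g=g_t,\qquad \kappa=Bg_{t+1},\qquad h=\lceil2z/g\rceil+1 .$$

**Algorithm.** An *$r$-jump* is a place between consecutive positions $i,i+1$ where $\varphi_r(x_i)\ne\varphi_r(x_{i+1})$. Every $g$-th $r$-jump is an *$r$-tick*.

For every two shifts $r\ne r'$ of a comb, list their ticks together in stream order, breaking ties by the shift. In each maximal run of ticks of one shift, the first $h$ and the last $h$ ticks are *checkpoints*. The checkpoints of all pairs together cut the stream into regions.

For each region $T$ and shift $r$, store the fingerprints $\sum_{i\in T}\varphi_r(x_i)\gamma^i \bmod \pi$ for $\kappa$ independent uniform residues $\gamma$. Here $\pi$ is a prime of size $(nU)^C$ for a large constant $C$. When a tick stops being a checkpoint, we merge the adjacent regions by adding their fingerprints.

**Query.** For each $T$ and $r$, enumerate the candidates for $(\varphi_r(x_i))_{i\in T}$ that agree with the deleted items and have at most $\kappa$ constant runs on the survivors. Accept a candidate if it matches the fingerprints. There are $(O(nU))^{\kappa}$ candidates, and a wrong one matches with probability at most $(n/\pi)^\kappa$.

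By a union bound over all regions, shifts, values of $t$ and copies in Lemma 2.2, with probability at least $0.9$ no wrong candidate is accepted. Assume this event. For this algorithm, define $Y$ as the set of streams that agree with the deleted items and with all accepted candidates. Then $x\in Y$, and we answer as in Section 2.1.

**Memory.** Inside a bucket that is not $r$-open, every $r$-jump is adjacent to a deleted item. So these buckets contain at most $2z$ $r$-jumps in total.

Fix a pair $r,r'$, and divide its runs of ticks into consecutive groups of four. Each group spans $g$ jumps of each shift, and these can be chosen disjoint for different groups. At most $2B$ groups touch a bucket boundary. Every other group lies inside one bucket, which is open for at most one of $r,r'$. There are therefore at most $4z/g$ such groups.

This gives $O((z/g+B)h)=O((z/g)^2)$ regions. The memory is $O((z/g_t)^2g_{t+1})=O(z^{1-3^t\delta})$ words.

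**Proof of Theorem 3.1(c).** Fix a comb. The *size* of a bucket is the number of $r$-jumps inside it if it is open for a shift $r$ of this comb, and zero otherwise. One of the $B+1$ disjoint ranges $[g_{t+1},g_t)$ contains no size. Use this $t$, and call a bucket *big* if its size is at least $g=g_t$.

Fix a bucket $J$. Exclude the shifts that open $J$, the nearest big bucket on its left, or the nearest big bucket on its right. At most three shifts are excluded, so some shift $r$ remains.

Let $J''$ be a big $r$-open bucket, say to the right of $J$. Between $J$ and $J''$ lies a big bucket that is open for some $r'\ne r$, and it contains an $r'$-tick. So the last $r'$-tick $\tau$ before $J''$ separates $J$ from $J''$. The bucket $J''$ contains an $r$-tick, and it contains at most $h-1$ $r'$-ticks. Hence $\tau$ is among the last $h$ ticks of its run, and it is a checkpoint. The left side is symmetric.

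Thus a region meeting $J$ meets no big $r$-open bucket. On the survivors of such a region, each bucket contributes at most $g_{t+1}$ runs of $\varphi_r(x)$, for a total of at most $\kappa$. The true vector is therefore accepted. So all streams in $Y$ agree with $\varphi_r(x)$ on $J$, and Lemma 3.2 applies. □

## 4 Lower Bounds

The bounds in this section hold for randomized algorithms that only estimate $\mathrm{OPT}$ and succeed with probability $2/3$ on each fixed input.

**Setup.** In Augmented Index, Alice holds $N$ bits. Bob holds an index and all the bits on one fixed side of it, and must output the indexed bit. Every randomized one-way protocol needs $\Omega(N)$ bits [MNSW98]. In our reductions, Alice's message is the state of the algorithm.

We write $\star$ for a value whose distance from all ordinary values is at least the lower bound on $\mathrm{OPT}$ being claimed. Below that cost, no bucket contains both a surviving $\star$ and an ordinary survivor. So the numbers of buckets needed by the pieces of a sequence add up. An instance built for $b<B$ buckets is padded with a *tail* of $B-b$ items that alternate between two further far-apart values.

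### 4.1 Exact Histograms and the Forking Framework

**Theorem 4.1.** *For all $B\ge2$ and $z\ge1$, there is a $W$ such that deciding whether $\mathrm{OPT}\le W$ requires $\Omega\big(\binom{B+z-1}{z}\big)$ bits. This holds with $n=\binom{B+z}{z+1}+1$ and $U=O(Bn)$.*

*Proof.* Consider the tree of all sequences $(a_1,\dots,a_t)$ of nonnegative integers with $t\le B-1$ and sum at most $z$. It has $\binom{B+z}{z+1}$ nodes. Its $\binom{B+z-1}{z}$ leaves all have depth $B-1$. Let $o(a)$ be twice the rank of node $a$ in lexicographic preorder, starting from zero. Let $W$ be twice the number of nodes.

*Protocol.* Alice has a bit $b_a$ for each leaf $a$. She gives a node $a$ of depth $t$ the value $tW+o(a)$, adding $b_a$ if it is a leaf. She streams the values in increasing order.

Bob has a leaf $a$ and the bits of the earlier leaves. He appends the value $BW+o(a)+1$. For each $t$, he deletes the nodes $(a_1,\dots,a_{t-1},c)$ with $c<a_t$. These are at most $z$ items, and he knows their positions and values.

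*Correctness.* The greedy scan with width $W$ uses the fewest buckets. Its first bucket starts at the root. A bucket starting at $(a_1,\dots,a_{t-1})$ covers the rest of depth $t-1$, and exactly those nodes of depth $t$ that precede its starting node in preorder. The children of that node come next in the stream, and the first surviving child is $(a_1,\dots,a_t)$.

By induction, bucket number $B$ starts at the leaf $a$, whose value is $(B-1)W+o(a)+b_a$. It covers the rest of the stream exactly when $b_a=1$. □

**Remark.** Consider computing the least number of buckets of width at most $W$, capped at $B+1$. The greedy routine described in [SBD] stores the extremes of the current bucket, and two items that forced each earlier bucket to close. Deleting other items does not change the answer. So the routine is $z$-forkable with ratio 1 and summary size $s=2B+2$, and forking uses $O(s^{z+1})$ words. Theorem 4.1 gives $\Omega(s^z)$ bits for constant $z$, and $2^{\Omega(z)}$ bits for $B=z+1$. Hence no method that applies to all forkable algorithms, including order-dependent ones, has overhead polynomial in $s$ and $z$.

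### 4.2 Ratios Below Two

**Theorem 4.2.**

*(a) If $\alpha<3/2$, $B\ge6$ and $z\ge8$, then ratio $\alpha$ requires $\Omega(z^2)$ bits.*

*(b) Let $k\ge1$. If $\alpha<2-\frac1{k+1}$, $B\ge2k+4$ and $z\ge k+1$, then ratio $\alpha$ requires $\Omega(Bz/k^2)$ bits.*

**The gadget.** Fix values $\mathrm{lo}<\mathrm{mid}<\mathrm{hi}$. Encode $b\in\{0,1\}^m$ by $m$ pairs. Pair $t$ is $(\mathrm{hi},\mathrm{lo})$ if $b_t=1$, and $(\mathrm{hi},\mathrm{mid})$ otherwise.

To *query* $t$, delete every $\mathrm{hi}$ before pair $t$ and every $\mathrm{lo}$ after it. This takes fewer than $m$ deletions, and requires knowing only $b_{t+1},\dots,b_m$. If $b_t=0$, the survivors split into a prefix in $[\mathrm{lo},\mathrm{mid}]$ and a suffix in $[\mathrm{mid},\mathrm{hi}]$. If $b_t=1$, a surviving $\mathrm{hi}$ is followed by a surviving $\mathrm{lo}$.

**The chain.** Put $\mathrm{lo}_i=ik/(k+1)$, $\mathrm{mid}_i=i$ and $\mathrm{hi}_i=\mathrm{lo}_i+1$. Multiplying all values by $k+1$ makes them integers. For $1\le i\le k$, let $\sigma_i$ be the gadget for $b$ with the values of index $i$. Define
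$$C_k(b)=(0,\ \sigma_1,\dots,\sigma_k,\ k+1),$$
and query $t$ in every $\sigma_i$.

If $b_t=0$, splitting every gadget gives $k+1$ buckets, with values in $[0,1],[1,2],\dots,[k,k+1]$.

If $b_t=1$, note that $0=\mathrm{lo}_0$ and $k+1=\mathrm{hi}_{k+1}$. The survivors contain the $k+1$ pairs $(\mathrm{lo}_i,\mathrm{hi}_{i+1})$, one after another. Each pair has difference $\alpha_k:=2-\frac1{k+1}$. Any cost below $\alpha_k$ therefore requires at least $k+2$ buckets.

**Proof of Theorem 4.2.** Alice splits her input into $g$ strings of length $m$. Bob wants bit $t$ of one of them.

*(a)* Take $k=1$, $g=\lfloor z/8\rfloor$ and $m=\lfloor z/2\rfloor$. Alice streams the value 1, then $(\star,C_1(b),\star)$ for each string $b$, and then the value 1.

Bob queries $t$ in his chain. For every other chain, he deletes its two end items and the two surrounding stars. This takes at most $m+4g\le z$ deletions. The survivors on each side, beyond his own stars, lie in $[1/2,3/2]$ and fit in one bucket. With six buckets, $\mathrm{OPT}\le1$ if his bit is 0, and $\mathrm{OPT}\ge3/2$ otherwise.

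*(b)* Take $g=\lfloor B/(2k+4)\rfloor$ and $m=\lfloor(z-1)/k\rfloor$. Alice streams the chains $C_k(b)$, with a star after each of their $k+2$ parts.

Bob deletes the $k+1$ stars inside his chain and queries $t$ there. This takes at most $km+1\le z$ deletions. Every other chain, with its stars, needs exactly $2k+4$ buckets at every cost in $[1,2)$. With $(g-1)(2k+4)+k+2$ buckets, $\mathrm{OPT}\le1$ if his bit is 0, and $\mathrm{OPT}\ge\alpha_k$ otherwise.

In both cases Bob learns his bit, so the memory is $\Omega(gm)$. □

### 4.3 Larger Ratios

**Theorem 4.3.** *Let $B\ge4$ and $z\ge2$. Every finite ratio requires $\Omega(B)$ bits. In the interleaved model, it also requires $\Omega(z)$ bits.*

*Proof.* The optimum is zero exactly when the survivors form at most $B$ constant runs.

For the first bound, let $g=\lfloor B/4\rfloor$. Alice streams $(0,\star,b_t,\star)$ for $t=1,\dots,g$, and Bob deletes the first star of group $t$. There remain $4g-2+b_t$ runs, so we build the instance for $4g-2$ buckets.

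For the second bound, Alice streams $0$, then $\lfloor z/2\rfloor$ pairs $(1,0)$, and then $1$. She deletes the zero of pair $i$ whenever $b_i=0$. Bob deletes the ones in the pairs before $t$, and the remaining zeros in the pairs after $t$. There remain two runs if $b_t=0$, and four otherwise. □

**Theorem 4.4.** *Fix an integer $j\ge2$ and a ratio $\alpha<j+1$. The following bounds hold already for $n=O(z+B)$ and $U=O(j)$.*

*(a) If $B\ge4j+1$, the memory is $\Omega(z^{2/j})$ bits.*

*(b) If $B=\omega(\log z)$, the memory is at least $z^{1-o(1)}$ bits.*

**Construction.** Choose $m,d$ with $5m^d\le z$. The stream consists of *cells* $p\in[m]^d$ in lexicographic order, followed by a tail of $B$ items. Cell $p$ is $(\star,0,X_p)$, where the $X_p$ are independent and uniform in $\{1,\dots,j+1\}$.

Independently of $X$, Bob draws a target cell $v$ and a coloring $\chi$ of the other cells with colors $1,\dots,j$. A *zone* is a maximal run of consecutive cells of one color. We will ensure that there are at most $(B-1)/2$ zones.

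Bob deletes every 0 outside cell $v$. For $p\ne v$, he deletes $X_p$ unless $X_p\in\{\chi(p),\chi(p)+1\}$. The ordinary survivors now form groups: one for each zone that has a survivor, and the pair $(0,X_v)$. He keeps one star between consecutive groups and deletes the other stars. Finally, he deletes items from the end of the tail until the total number of groups, stars and tail items is $B$. This takes at most $5m^d$ deletions.

If $X_v=1$, then $\mathrm{OPT}\le1$. If $X_v=j+1$, then $\mathrm{OPT}\ge j+1$.

**Hiding.** Call the law of $(v,\chi)$ *$\Gamma$-hiding* if, for each color $c$, it can be coupled with a random linearly ordered set $\Pi$ of cells containing $v$, so that:

- **(H1)** Every cell after $v$ in $\Pi$ has color $c$.
- **(H2)** For some probability distribution $\mu$, we have $\Pr[\Pi=\Pi_0,\,v=v_0]\le\mu(\Pi_0)/\Gamma$ for all $\Pi_0$ and $v_0$.

**Lemma 4.5.** *If the law of $(v,\chi)$ is $\Gamma$-hiding, the algorithm uses at least $\Gamma/(9j^2(j+1))$ bits.*

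*Proof.* Let $\mathcal M$ be the state after the stream, consisting of $S$ bits. Bob's view is $(\mathcal M,v,\chi)$ together with the deleted items and the algorithm's coins. Let $P_c$ be the law of this view given $X_v=c$. Correctness implies that $P_1$ and $P_{j+1}$ have total variation distance at least $1/3$. We bound the distance between $P_c$ and $P_{c+1}$.

Use the coupling for color $c$, independently of $X$ and the coins. Let $\bar X_p$ be $X_p$ with the values $c$ and $c+1$ identified. Let $\mathcal C$ consist of the coins, $(\Pi,v,\chi)$, all the $\bar X_p$, and the values $X_p$ of cells outside $\Pi$ or before $v$ in $\Pi$. By (H1), Bob's view is a function of $(\mathcal M,\mathcal C)$.

For fixed $(\Pi,v,\chi)$, the mutual information between $\mathcal M$ and $X_v$ given the rest of $\mathcal C$ does not depend on $\chi$. By the chain rule, its sum over $v\in\Pi$ is at most $S$. So (H2) gives
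$$I(\mathcal M;X_v\mid\mathcal C)\le S/\Gamma .$$

The event $X_v\in\{c,c+1\}$ is determined by $\mathcal C$ and has probability $2/(j+1)$. Given this event, $X_v$ is a uniform bit independent of $\mathcal C$. Its mutual information with $(\mathcal M,\mathcal C)$ is then at most $(j+1)S/(2\Gamma)$. By Pinsker's inequality, $P_c$ and $P_{c+1}$ are within distance $\sqrt{(j+1)S/\Gamma}$.

Summing over $c$ gives $1/3\le j\sqrt{(j+1)S/\Gamma}$. □

**Proof of Theorem 4.4.** In both parts $v$ is uniform, and arithmetic on colors is modulo $j$.

*(a)* Take $d=j$ and $m=\lfloor(z/5)^{1/j}\rfloor$. For $p\ne v$, let $i$ be the first coordinate in which they differ. Give $p$ color $i$ if $p_i<v_i$, and color $i+1$ if $p_i>v_i$. There are at most $2j$ zones.

For color $c$, let $\Pi$ consist of the $m^2$ cells that agree with $v$ outside coordinates $c$ and $c-1$ (modulo $j$). Order $\Pi$ lexicographically, with coordinate $c$ decreasing and coordinate $c-1$ increasing. Then (H1) holds. Given $\Pi$, the target is uniform in it, so (H2) holds with $\Gamma=m^2$. Lemma 4.5 gives $\Omega(z^{2/j})$ bits.

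*(b)* View the cells as the leaves of an $m$-ary tree of depth $d$. Give each sibling of each node on the path to $v$ an independent uniform color, inherited by all cells below it. There are at most $(m-1)d$ zones.

For color $c$, generate this law as follows. Give all non-root nodes independent uniform labels in $[0,1)$, and choose $v$ uniformly. Condition on the event that all $d$ labels on the path to $v$ are at least $1-1/j$. This event has probability $j^{-d}$. If a sibling's label minus the path node's label, modulo 1, lies in $[i/j,(i+1)/j)$, give the sibling color $c+i$. The target remains uniform, and the colors are independent and uniform.

Let $\Pi$ contain all cells, ordered lexicographically by their labels. A sibling with a larger label than its path node has color $c$, which gives (H1). Before conditioning, $v$ is independent of $\Pi$. So (H2) holds with $\Gamma=(m/j)^d$.

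Finally, let $m\to\infty$ with $m\le\min\{\log_2 z,\ B/(2\log_2z)\}$, and take $d=\lfloor\log_m(z/5)\rfloor$. Then there are at most $(B-1)/2$ zones, and $\Gamma=z^{1-o(1)}$. □
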